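# A SHARP THRESHOLD FOR SELECTIVE UPDATING IN THE NATURAL KERNEL LMS ALGORITHM

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective updating reduces the cost of the natural kernel least mean square (Natural KLMS) algorithm by changing only the $s$ coefficients, out of $r$, whose centers are nearest to the input. This paper determines how large $s$ must be to preserve the steady-state mean squared error (MSE). For a Gaussian kernel, Gaussian inputs and a uniform grid dictionary in any dimension $L$, the threshold is $r/2$. Below it, every nondegenerate rule has a bounded system with steady-state MSE at least $\exp(c\,r^{1/L}\log r)$ at all step sizes. Above it, a stable rule nearly attains the minimum MSE for all systems. For the usual rule with $s=1$, the same growth occurs, along a subsequence, for every mildly regular system that is not entire.

## 1. Introduction

A kernel adaptive filter represents a nonlinear system by a combination of $r$ kernel functions, called the dictionary. Takizawa, Yukawa and Richard [1] derived stability conditions and the steady-state MSE of Natural KLMS, which needs about $r^2$ multiplications per iteration. To lower this cost, they use the selective update of [2, 3]. With $s=1$, it agrees up to a scalar gain with quantized KLMS (QKLMS) [4] on a fixed dictionary. The theorems of [1] concern the full update, but its simulations with $r=25$ and $r=31$ give similar steady-state MSEs for both updates. We ask for which $s$ this agreement can be guaranteed.

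The steady-state analysis of QKLMS in [4] assumes that the system lies in the reproducing kernel Hilbert space (RKHS). For the Gaussian kernel, this excludes rectifiers and common saturations. The closest negative results concern interpolation. They include the Runge phenomenon for Gaussian kernels on an interval [5], the instability of rapidly convergent approximation from equispaced samples [6], and the exponential Lebesgue constant for polynomial interpolation of equispaced averages [7]. Quantitative lower bounds for Gaussian interpolation at quasi-uniform points are posed as a problem in [8]. These works prescribe the measurements, whereas an adaptive rule may choose its weights freely. We know of no earlier lower bound on $s$ for the steady-state MSE.

We prove that half of the coefficients are necessary and sufficient (Theorems 1 and 2). For $s=1$, we then show that no specially constructed system is needed (Theorem 3), and that the growth has the stated order even when the algorithm is stable (Theorem 4). The results are asymptotic in $r$ with the kernel fixed, so they do not contradict the simulations in [1].

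## 2. Preliminaries

We observe $d_n=\psi(u_n)+\nu_n$. The inputs $u_n\in\mathbb R^L$ are i.i.d. with law $\mu=N(0,R_u)$ and density $p$, where $R_u\succ0$. The noise is i.i.d. and independent of the inputs, with mean zero and variance $\sigma_\nu^2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $|\cdot|$ for the Euclidean norm. A *system* is any $\psi\in L^2(\mu)$.

Let $\kappa(u,y)=\exp(-|u-y|^2/2\sigma^2)$, with RKHS $\mathcal H$, and put $q(u)=\kappa(u,0)$. The centers $y_1,\dots,y_r$ lie in $[-1,1]^L$ and have mutual distances at least $1/m$, where $m\ge2$. The main example is the *grid*, with $m$ equally spaced points per side and $r=m^L$. The first experiment of [1] has $L=2$ and $m=5$.

Define
$$\boldsymbol\kappa(u)=[\kappa(u,y_i)]_i,\qquad G=[\kappa(y_i,y_j)]_{i,j},\qquad R_\kappa=E[\boldsymbol\kappa(u)\boldsymbol\kappa(u)^{\sf T}].$$
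Let $\mathcal M=\operatorname{span}\{\kappa(\cdot,y_i)\}$, and let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $\mathcal M$. The filter is $\varphi_n=\alpha_n^{\sf T}\boldsymbol\kappa$, and its error is $e_n=d_n-\varphi_n(u_n)$. We set
$$J_n=E(e_n^2),\qquad \bar J_N=\frac1N\sum_{n<N}J_n,\qquad J_\infty=\limsup_{N\to\infty}\bar J_N .$$
Thus $J_\infty$ is the usual steady-state MSE whenever $J_n$ converges. The minimum MSE is $J_{\min}=\sigma_\nu^2+\|\psi-\Pi\psi\|^2$.

Positive constants $c,C$ may change from line to line. They may depend on $L,\sigma,R_u$ and other fixed data, but not on $m$ or the step size.

## 3. The selective-update algorithms

A *rule* is a bounded measurable map $w:\mathbb R^L\to\mathbb R^r$. It defines the algorithm
$$\alpha_{n+1}=\alpha_n+\eta e_nw(u_n),\qquad \alpha_0=0,\quad\eta>0. \tag{1}$$
The rule is *$s$-local* if $w_i(u)=0$ whenever $y_i$ is not among the $s$ centers nearest to $u$. Ties may be broken arbitrarily.

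The rule is *nondegenerate* if $w_1,\dots,w_r$ are linearly independent in $L^2(\mu)$. Otherwise some linear combination of the coefficients never changes, and (1) cannot even identify all systems in $\mathcal M$.

Selective Natural KLMS takes $w_S(u)=G_S^{-1}\boldsymbol\kappa_S(u)$ on the set $S$ of the $s$ nearest centers, and zero elsewhere. It is nondegenerate, since $w(u)$ tends to the $i$th unit vector as $u\to y_i$. For $s=1$ it has $w_i=1_{V_i}\kappa(\cdot,y_i)$, where $V_i$ is the Voronoi cell of $y_i$. QKLMS has $w_i=1_{V_i}$.

The full update $w=G^{-1}\boldsymbol\kappa$ is our benchmark. We have $\boldsymbol\kappa^{\sf T}G^{-1}\boldsymbol\kappa\le1$ and $E[e_n(d_n-\Pi\psi(u_n))]=J_{\min}$. The standard energy argument [9] therefore gives
$$E\|\varphi_{n+1}-\Pi\psi\|_{\mathcal H}^2\le E\|\varphi_n-\Pi\psi\|_{\mathcal H}^2+2\eta J_{\min}-\eta(2-\eta)J_n .$$
Summing over $n$ shows that, for every dictionary and every system,
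$$J_\infty\le \frac{2}{2-\eta}J_{\min},\qquad 0<\eta<2. \tag{2}$$

## 4. Performance analysis

### 4.1. Key idea and lemmas

In the steady state, the mean filter $f\in\mathcal M$ satisfies
$$\langle w_i,\psi-f\rangle=0,\qquad 1\le i\le r. \tag{3}$$
It is an oblique projection of $\psi$, as in temporal-difference learning [10]. We shall see that most directions of $\mathcal M$ carry their $L^2(\mu)$ mass far outside the cube. Below the threshold, distant inputs never update the central coefficients, so (3) controls these directions very weakly. Above the threshold, they can update them.

**Lemma 1 (Averaging).** *For every rule and $N\ge2$, there is $f\in\mathcal M$ with*
$$\|\psi-f\|^2\le2\bar J_N,\qquad \max_i|\langle w_i,\psi-f\rangle|\le\frac{2\big(\|\psi\|+\sqrt{3\bar J_N}\big)}{\eta N\sqrt{\lambda_{\min}(R_\kappa)}}.$$
*If $J_\infty<\infty$, some solution of (3) satisfies $\|\psi-f\|^2\le2J_\infty$.*

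*Proof:* Independence and Jensen's inequality give $J_n\ge\|\psi-E\varphi_n\|^2$. Choose an integer $N'\in[N/2,N)$ with $J_{N'}\le3\bar J_N$, and put $f=N'^{-1}\sum_{n<N'}E\varphi_n$. Convexity gives the first bound.

Taking expectations in (1) and summing gives $E\alpha_{N'}=\eta N'[\langle w_i,\psi-f\rangle]_i$. The second bound follows from $|E\alpha_{N'}|^2\le\|E\varphi_{N'}\|^2/\lambda_{\min}(R_\kappa)$. For the last claim, take a limit point of $f$ as $N\to\infty$. □

**Lemma 2 (Small step sizes).** *Suppose that all eigenvalues of $A=E[w(u)\boldsymbol\kappa(u)^{\sf T}]$ have positive real parts, and let $f$ be the unique solution of (3). For each $\epsilon>0$ there is $\eta_0>0$, independent of the system and noise, such that for $\eta<\eta_0$ the algorithm is stable in the mean and mean square, and*
$$J_\infty\le(1+\epsilon)J^\circ,\qquad J^\circ:=\sigma_\nu^2+\|\psi-f\|^2 .$$

*Proof:* Let $v_n$ be the coefficient vector of $\varphi_n-f$, and let $X\succ0$ solve $A^{\sf T}X+XA=2I$. By (3) and independence,
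$$E(v_{n+1}^{\sf T}Xv_{n+1})\le E(v_n^{\sf T}Xv_n)-2\eta E|v_n|^2+C_w\eta^2(E|v_n|^2+J^\circ),$$
where $C_w$ depends on the rule but not on the system or noise. For small $\eta$, the homogeneous recursion contracts in mean square. Hence the first two moments converge, and $\lim E|v_n|^2=O(\eta)J^\circ$. Finally, $\sqrt{J_n}\le\sqrt{J^\circ}+\sqrt{rE|v_n|^2}$. □

The next lemma shows that functions in $\mathcal M$ of moderate norm behave locally like polynomials of degree about $\sqrt m$, although the centers resolve the scale $1/m$.

**Lemma 3 (Local polynomial approximation).**

*(a) $\lambda_{\min}(R_\kappa)\ge\exp(-C_*m\log m)$, where $C_*$ depends only on $L,\sigma,R_u$.*

*(b) Fix $\rho>0$. For $f\in\mathcal M$ and $1\le k\le m$, the Taylor polynomial $P$ of $f/q$ at $0$ of degree less than $k$ satisfies*
$$\sup_{|u|\le\rho}|f(u)/q(u)-P(u)|\le m^{L/2}\left(\frac{C\sqrt m}{k}\right)^k\|f\|. \tag{4}$$

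*Proof:* Put $\Sigma=(R_u^{-1}+2\sigma^{-2}I)^{-1}$, $x=\Sigma^{-1/2}u$ and $z_j=\sigma^{-2}\Sigma^{1/2}y_j$. For $f=\alpha^{\sf T}\boldsymbol\kappa$,
$$F(x):=f(u)/q(u)=\sum_j\beta_je^{x\cdot z_j-|z_j|^2/2}, \tag{5}$$
where $\beta_j$ is $\alpha_j$ times a factor between $c$ and $C$. The norm $\|f\|$ is a fixed multiple of $\|F\|_\gamma$, the $L^2$ norm under the standard normal law. With multi-index moments $M_a=\sum_j\beta_jz_j^a$,
$$\|F\|_\gamma^2=\sum_{i,j}\beta_i\beta_je^{z_i\cdot z_j}=\sum_aM_a^2/a!. \tag{6}$$

We first bound the coefficients. The $z_j$ are $(c/m)$-separated and lie in a cube of fixed side $Z$. For odd $t$, the function $S(x)=\sin(t\arcsin x)/(tx)$ is a polynomial of degree $t-1$. It satisfies $S(0)=1$ and $|S(x)|\le\min\{1,1/(t|x|)\}$ on $[-1,1]$. Put
$$Q_j(z)=\prod_{l=1}^LS\big((z-z_j)_l/Z\big)^{L+1}.$$
Counting centers in shells gives $\sum_{i\ne j}|Q_j(z_i)|\le C(m/t)^{L+1}$, which is at most $1/2$ for a suitable $t\le Cm$.

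The degrees of the $Q_j$ are at most an integer $D\in[m,Cm]$. Their absolute coefficient sums are at most $C^m$, because $txS(x)$ is a Chebyshev polynomial up to sign. Choosing $j$ with $|\beta_j|$ maximal, we obtain
$$\max_i|\beta_i|\le2\Big|\sum_i\beta_iQ_j(z_i)\Big|\le C^m\max_{|a|\le D}|M_a|\le C^m\sqrt{D!}\,\|F\|_\gamma .$$
Since $r\le(Cm)^L$, this proves (a).

It also gives, for $n\ge2D$,
$$\sum_{|a|=n}\frac{M_a^2}{a!}=\sum_{i,j}\beta_i\beta_j\frac{(z_i\cdot z_j)^n}{n!}\le C^n\frac{D!}{n!}\|F\|_\gamma^2\le Ce^{-2n}\|F\|_\gamma^2 .$$
Apply (6) to $\partial^bF$, with $1\le l=|b|\le m+L$, and split the sum at $|a|=2D$:
$$\|\partial^bF\|_\gamma^2\le\sum_a|a|^l\frac{M_a^2}{a!}\le\big((2D)^l+Cl^l\big)\|F\|_\gamma^2\le(Cm)^l\|F\|_\gamma^2 .$$
By Sobolev embedding, the derivatives of order $k$ are at most $(Cm)^{(k+L)/2}\|f\|$ on a fixed ball. Taylor's formula gives (4). □

For the rest of Section 4, the dictionary is the grid. Fix $0<\epsilon<1/2$, put $\delta=\epsilon/(2\sqrt L)$, and call a center $y$ *central* if $|y|\le\delta$. For large $m$, at least $cr$ centers are central.

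**Lemma 4 (Nearest centers).** *Let $m>1/\epsilon$, let $y$ be a center, and let $u\ne y$.*

*(a) If $y$ is central and $|u|\ge L/\delta$, more than $(1/2-\epsilon)r$ centers are strictly nearer to $u$ than $y$ is.*

*(b) If $y\cdot(u-y)/|u-y|\ge-\delta$, fewer than $(1/2+\epsilon)r$ centers are at least as near to $u$ as $y$ is.*

*Proof:* Let $\theta$ be a unit vector. Counting along a coordinate with $|\theta_l|\ge L^{-1/2}$ shows that at most $(2\delta\sqrt L+1/m)r<2\epsilon r$ centers $y'$ have $|\theta\cdot y'|\le2\delta$. By symmetry, more than $(1/2-\epsilon)r$ lie on each side of this slab.

For (a), take $\theta=u/|u|$. If $\theta\cdot y'>2\delta$, then $|u-y|^2-|u-y'|^2\ge2\delta|u|-L>0$.

For (b), take $\theta=(u-y)/|u-y|$. If $|u-y'|\le|u-y|$, then $\theta\cdot y'\ge\theta\cdot y\ge-\delta$. □

### 4.2. Steady-state MSE below the threshold

**Theorem 1 (Half of the coefficients are necessary).** *For each $m$, fix any nondegenerate $s$-local rule on the grid with $s\le(1/2-\epsilon)r$. There is a continuous system with $|\psi|\le1$ such that, for all sufficiently large $m$ and every $\eta>0$,*
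$$J_\infty\ge\exp(c\,m\log m).$$
*The constant $c>0$ depends only on $\epsilon,L,\sigma,R_u$.*

*Proof:* By Lemma 4(a), the $w_i$ of central centers vanish outside $\{|u|\le L/\delta\}$. The polynomials of degree less than $k$ form a space of dimension at most $k^L$. Take $k=\lfloor c_0m\rfloor$, with $c_0$ so small that $k^L$ is less than the number of central centers.

By nondegeneracy, for large $m$ some combination $g_m$ of these $w_i$ satisfies
$$E|g_m(u)|=1,\qquad\langle g_m,qP\rangle=0\quad\text{whenever }\deg P<k.$$
Since $q\le1$, (4) shows that every solution $f$ of (3) satisfies
$$|\langle g_m,\psi\rangle|=|\langle g_m,f\rangle|\le m^{L/2}(C/\sqrt m)^k\|f\|. \tag{7}$$

Choose continuous $h_m$ with $|h_m|\le1$ and $\langle g_m,h_m\rangle\ge1/2$. Let $\psi=\sum_mt_m2^{-m}h_m$, where the $t_m$ are independent and uniform on $[-1,1]$. Conditioning on all variables except $t_m$ gives
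$$\Pr\big(|\langle g_m,\psi\rangle|\le4^{-m}\big)\le2^{1-m}.$$
By the Borel–Cantelli lemma, almost every such $\psi$ has $|\langle g_m,\psi\rangle|>4^{-m}$ for all large $m$. Then (7) gives $\|f\|\ge\exp(cm\log m)$. Lemma 1 completes the proof, the case $J_\infty=\infty$ being immediate. □

For the same system, (2) bounds the MSE of the full update by $2(1+\sigma_\nu^2)/(2-\eta)$ for all $m$. The loss in Theorem 1 is a bias, and it occurs even without noise. The rule may be designed with knowledge of $R_u$.

### 4.3. Steady-state MSE above the threshold

We use the Fisher–Fuller theorem in the following form [11]. If a real matrix $A$ has positive leading principal minors, then $DA$ has positive real eigenvalues for some positive diagonal matrix $D$. The eigenvalue count below follows Landau's trace argument [12].

**Theorem 2 (Half of the coefficients are sufficient).** *For all sufficiently large $m$, there are a nondegenerate $s$-local rule on the grid with $s=\lceil(1/2+\epsilon)r\rceil$ and a number $\eta_0>0$ with the following property. For $\eta<\eta_0$, the algorithm is stable in the mean and mean square, and*
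$$J_\infty\le(1+\epsilon)J_{\min}$$
*for every system and every noise variance.*

*Proof:* We split $\mathcal M$ into parts concentrated on narrow cones. We then assign each part to coefficients that inputs from its cone may update.

*Step 1: localization.* Let $f_1,\dots,f_r$ be an orthonormal basis of $\mathcal M$ in $L^2(\mu)$. The probability law
$$\pi(du,du')=\frac1r\Big(\sum_if_i(u)f_i(u')\Big)^2\mu(du)\mu(du')$$
does not depend on the basis.

In the representation (5), $\mathcal M$ is invariant under each derivative $\partial_l$. The adjoint $\partial_l^*=x_l-\partial_l$ satisfies $\|\partial_l^*F\|_\gamma^2=\|\partial_lF\|_\gamma^2+\|F\|_\gamma^2$. For an orthonormal basis $F_i$ in this representation, invariance gives
$$\sum_i\|\Pi\partial_l^*F_i\|_\gamma^2=\sum_{i,j}\langle F_i,\partial_lF_j\rangle_\gamma^2=\sum_j\|\partial_lF_j\|_\gamma^2 .$$
Subtracting, we get $\sum_i\|(I-\Pi)x_lF_i\|_\gamma^2=r$. Expanding the square therefore yields
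$$E_\pi|x-x'|^2=\frac2r\sum_{l,i}\|(I-\Pi)x_lF_i\|_\gamma^2=2L. \tag{8}$$

Next take $k=\lceil m^{2/3}\rceil$ in (4). We can choose the basis so that all but $k^L=o(r)$ of its members have Taylor polynomial zero. These members tend uniformly to zero on each fixed ball. Hence $\pi(|u|\le\rho)\to0$ for every $\rho$. Together with (8), this shows that the angle between $u$ and $u'$ tends to zero in $\pi$-probability.

*Step 2: splitting the subspace.* Use finitely many hyperplanes through $0$ to cut $\mathbb R^L$ into $K$ cones whose sets of unit directions have diameter at most $\delta/(2\sqrt L)$. Here $K$ does not depend on $m$. A uniformly rotated hyperplane separates two vectors with probability proportional to their angle. Thus we can rotate the partition, for each $m$, so that $u$ and $u'$ lie in the same cone with $\pi$-probability $1-o(1)$.

Choose a unit vector $\theta_j$ in each cone, with opposite vectors in opposite cones. Fix $\rho$ so large that the unit directions of $u$ and $u-y$ differ by at most $\delta/(2\sqrt L)$ whenever $|u|>\rho$ and $y\in[-1,1]^L$. Let $\Omega_j$ be the part of the $j$th cone with $|u|>\rho$.

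The operators $T_j=\Pi1_{\Omega_j}\Pi$ on $\mathcal M$ have eigenvalues in $[0,1]$, and
$$\sum_j\operatorname{tr}T_j\le r,\qquad\sum_j\operatorname{tr}T_j^2=r\sum_j\pi(\Omega_j\times\Omega_j)=r-o(r).$$
For fixed $\zeta>0$, the eigenvalues below $1-\zeta$ sum to at most $\zeta^{-1}\sum_j\operatorname{tr}(T_j-T_j^2)=o(r)$. At least $r-o(r)$ eigenvalues are therefore at least $1-\zeta$.

Let $r'$ be the number of noncentral centers. It is even and at most $(1-c)r$. The reflection $u\mapsto-u$ preserves $\mu$ and $\mathcal M$, so opposite cones give the same eigenvalues. For large $m$, we can thus choose subspaces $\mathcal M_j\subset\mathcal M$, of equal dimension for opposite cones, such that
$$\sum_j\dim\mathcal M_j=r',\qquad\|1_{\Omega_j^c}h\|^2\le\zeta\|h\|^2\quad(h\in\mathcal M_j).$$

For $h_j\in\mathcal M_j$, put $a^2=\sum_j\|h_j\|^2$. Then
$$\Big\|\sum_j1_{\Omega_j^c}h_j\Big\|\le\sqrt{K\zeta}\,a,\qquad\Big\|\sum_j1_{\Omega_j}h_j\Big\|\ge\sqrt{1-\zeta}\,a.$$
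For small $\zeta$, it follows that $\|\sum_jh_j\|\ge a/2$, so the sum of the $\mathcal M_j$ is direct. Let $\mathcal M_0$ be its orthogonal complement in $\mathcal M$. The linear map $\Lambda(h_0+\sum_jh_j)=h_0+\sum_j1_{\Omega_j}h_j$ satisfies
$$\|\Lambda h-h\|\le2\sqrt{K\zeta}\,\|h\|,\qquad h\in\mathcal M. \tag{9}$$

*Step 3: assigning coefficients.* Choose a basis of each subspace. For $j\ge1$, allow a basis vector of $\mathcal M_j$ to be matched to any noncentral center $y$ with $\theta_j\cdot y\ge0$.

Consider a nonempty set of these vectors. If it involves two opposite cones, all $r'$ centers are available to it. Otherwise it has at most $r'/2$ members, and at least $r'/2$ centers are available. Hall's marriage theorem gives a perfect matching. Match the basis of $\mathcal M_0$ to the central centers.

Let $b_i$ be the vector matched to $y_i$, and put $w_i=\Lambda b_i$. The hypothesis of Lemma 4(b) holds for every $u\neq y_i$ if $y_i$ is central, and for every $u\in\Omega_j$ if $b_i\in\mathcal M_j$. Hence $w$ is $s$-local.

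*Step 4: stability and accuracy.* Let $w_i'$ be the indicator of a small ball around $y_i$, divided by its $\mu$-measure. For small enough balls, $w'$ is $1$-local and $E[w'\boldsymbol\kappa^{\sf T}]$ is close to $G$, so its leading principal minors are positive. The leading minors of $E[(w+tw')\boldsymbol\kappa^{\sf T}]$ are then nonzero polynomials in $t$.

Choose a small $t$ at which none vanishes, replace $w$ by $w+tw'$, and redefine $\Lambda b_i=w_i$. Then (9) holds with the constant $\xi=3\sqrt{K\zeta}$. Changing signs of the $w_i$ makes the minors positive. By the Fisher–Fuller theorem, a further rescaling gives a rule to which Lemma 2 applies. These last two operations change neither locality nor the equations (3).

Let $f$ solve (3), and put $h=f-\Pi\psi$. Since $\langle\Lambda h,\psi-f\rangle=0$ and $h\perp\psi-\Pi\psi$,
$$(1-\xi)\|h\|^2\le\langle\Lambda h,h\rangle=\langle\Lambda h-h,\psi-\Pi\psi\rangle\le\xi\|h\|\,\|\psi-\Pi\psi\|.$$
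Thus $J^\circ\le(1+\xi^2/(1-\xi)^2)J_{\min}$. Choosing $\zeta$ small and applying Lemma 2 with $\epsilon/2$ proves the theorem. □

This rule depends on $R_u$, and we claim nothing about its speed of convergence. It shows that the constant $1/2$ in Theorem 1 cannot be increased.

## 5. The single-coefficient update

We now treat $s=1$, the value simulated in [1]. Both results hold for selective Natural KLMS and for QKLMS.

### 5.1. A lower bound for every non-entire system

In addition to the separation assumed in Section 2, suppose that each point of the cube is within $b/m$ of a center, with $b$ fixed. This covers the grid and every maximal $(1/m)$-separated set in the cube.

**Theorem 3 (Growth for a prescribed system).** *Suppose that the restriction of $\psi$ to $(-1,1)^L$ lies in a Sobolev space $H^a$ for some $a>0$, and does not agree almost everywhere with an entire function. Then there is $c>0$ such that, for infinitely many $m$,*
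$$\bar J_N\ge\exp(cm\log m)\quad\text{whenever } N\ge2\text{ and }\eta N\ge\exp(C_*m\log m).$$
*For these $m$, the same lower bound holds for $J_\infty$ at every step size.*

*Proof:* Suppose otherwise. Then for each $m$ we can choose an admissible pair $(\eta,N)$ with $\bar J_N\le\exp(o(m\log m))$. Lemmas 1 and 3(a) give, for large $m$, functions $f_m\in\mathcal M$ with
$$\|f_m\|\le\exp(o(m\log m)),\qquad|\langle w_i,\psi-f_m\rangle|\le e^{-2m}.$$
For each fixed $\beta\in(0,1)$, the right side of (4) with $k=\lceil\beta m\rceil$ is eventually below $e^{-2m}$. Letting $\beta$ decrease slowly, we obtain polynomials $P_m$ of degree $o(m)$ within $e^{-2m}$ of $f_m/q$ on the cube.

Put $\Psi=\psi/q$ and $\Delta_m=\Psi-P_m$. For every cell $V_i$ inside the cube,
$$\Big|\int w_i\Delta_m\,qp\,du\Big|\le2e^{-2m}. \tag{10}$$
We shall show that $\Psi$ is entire. Take any interior point as the origin. Fix $d\le1/7$ so that the balls $B_j=\{|u|\le jd\}$, $j\le7$, lie inside the cube. Below, $\|\cdot\|_B$ is the Lebesgue $L^2$ norm on $B$, $\|\cdot\|_2$ is that on $\mathbb R^L$, and $m$ is large.

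*Step 1: $P_m$ is nearly a best local approximation.* Let $\lambda=\lambda_0m$, with $\lambda_0\in(0,1)$ to be fixed. Take $x\in B_4$ and a polynomial $Q$ of degree at most $\lambda d^2/3$. Put
$$\omega(u)=e^{-\lambda|u-x|^2},\qquad H=(Q-P_m)\omega.$$
The Hermite functions of degree $n$ with Gaussian factor $\omega$ are eigenfunctions of $-\nabla^2+4\lambda^2|u-x|^2$ with eigenvalue $2\lambda(2n+L)$. Hence
$$\|\nabla H\|_2^2+4\lambda^2\big\||u-x|H\big\|_2^2\le2\lambda^2d^2\|H\|_2^2. \tag{11}$$
In particular, $\|H\|_{B_5}^2\ge\|H\|_2^2/2$.

Fix a smooth $\chi$ with $1_{B_5}\le\chi\le1_{B_6}$, and set $\phi=\chi H\omega/(qp)$. By (11),
$$\big\|(|\nabla\phi|+|\phi|)/\omega\big\|_2\le C\lambda\|H\|_2,$$
where $C$ does not depend on $\lambda_0$.

The cells meeting $B_6$ are convex, lie in $B_7$, and have diameter at most $2b/m$ and volume at least $cm^{-L}$. On each of them, $|w_i-1|\le C/m$, and $\omega$ varies by a bounded factor. Let $\bar\phi_i$ be the Lebesgue average of $\phi$ on $V_i$. Poincaré's inequality on convex sets, $\|\phi-\bar\phi_i\|_{V_i}\le C\operatorname{diam}(V_i)\|\nabla\phi\|_{V_i}$, gives
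$$\Big\|\Big(\phi-\sum_i\bar\phi_iw_i\Big)\Big/\omega\Big\|_{B_7}\le C\lambda_0\|H\|_2 .$$
Also $\sum_i|\bar\phi_i|\le Cm^L\|H\|_2$. Now
$$\int\chi H^2=\int\phi\Delta_m\,qp-\int\chi H\omega(\Psi-Q),$$
so (10) implies
$$\tfrac12\|H\|_2\le\|(\Psi-Q)\omega\|_{B_7}+C\lambda_0\|\Delta_m\omega\|_{B_7}+Cm^Le^{-2m}.$$

Fix $\lambda_0$ with $C\lambda_0\le1/4$, and use $\|\Delta_m\omega\|_{B_7}\le\|(\Psi-Q)\omega\|_{B_7}+\|H\|_2$. This gives
$$\|\Delta_m\omega\|_{B_7}\le6\|(\Psi-Q)\omega\|_{B_7}+Cm^Le^{-2m}.$$
Let $\gamma_t$ be the density of $N(0,tI)$, and put $t(m)=1/(4\lambda_0m)$. Squaring and normalizing yields
$$\int_{B_7}\Delta_m^2\,\gamma_{t(m)}(u-x)\,du\le72\int_{B_7}(\Psi-Q)^2\gamma_{t(m)}(u-x)\,du+e^{-m}. \tag{12}$$

*Step 2: an initial rate.* We use two classical facts. A function in $H^a$ on a cube has polynomial approximants of degree $k$ with $L^2$ error $O(k^{-a})$ (Jackson). For a fixed real ball $B$, a polynomial $P$ of degree $k$ is at most $C^{k+1}\|P\|_B$ on any fixed compact subset of $\mathbb C^L$ (Bernstein).

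Integrate (12) over $x\in B_4$. The two facts give, in turn,
$$\|\Delta_m\|_{B_3}^2\le Cm^{-2a},\qquad\|\Delta_m\|_{B_7}^2\le e^{o(m)}. \tag{13}$$

*Step 3: an exponential rate.* Fix an integer $\tau$ with $\tau^{2a}\ge288$. Put
$$m_j=\tau^jm,\qquad t_j=t(m_j),\qquad t=2t_0,\qquad D_j=\int_{B_1}\Delta_{m_j}^2\gamma_t .$$
Since $P_{m_{j+1}}$ has degree $o(m_j)$, it is an admissible $Q$ in (12) at level $m_j$. Integrate that inequality against $\gamma_{t-t_j}(x)$ over $x\in B_2$. The weight on both sides becomes
$$W_j(u)=\int_{B_2}\gamma_{t-t_j}(x)\gamma_{t_j}(u-x)\,dx.$$

The ratio $W_j(u)/\gamma_t(u)$ is the probability of $B_2$ under a normal law with mean $(1-t_j/t)u$ and covariance at most $t_jI$. Hence $W_j\le\gamma_t$ everywhere, and $W_j\ge\gamma_t/2$ on $B_1$. With $c_1=\lambda_0d^2/2$, we also have $W_j\le e^{-c_1m}$ outside $B_1$ and $W_j\le e^{-c_1m_j}$ outside $B_3$.

By (13), for all large $m$ and all $j\ge0$,
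$$\begin{aligned}D_j&\le144D_{j+1}+Ce^{-c_1m}m_{j+1}^{-2a}+e^{-c_1m_j+o(m_j)}\\&\le144D_{j+1}+e^{-c_1m/2}\tau^{-2aj}.\end{aligned}$$
Moreover, (13) gives $144^jD_j\to0$ as $j\to\infty$. Iteration yields $D_0\le2e^{-c_1m/2}$. Since $\gamma_t(u)\ge e^{-\lambda_0m|u|^2}$,
$$\int_{|u|\le d/3}(\Psi-P_m)^2\,du\le2e^{-c_1m/4}.$$

*Step 4: conclusion.* The polynomial $P_{m+1}-P_m$ has degree $o(m)$ and exponentially small norm on a fixed ball. By Bernstein's bound, it is at most $e^{-cm+o(m)}$ on each compact subset of $\mathbb C^L$. Thus $P_m$ converges to an entire function, which equals $\Psi$ almost everywhere near the chosen point. That point was arbitrary, and $q$ is entire. This contradicts the assumption on $\psi$. □

Theorem 3 covers $|x|$, $\tanh x$, and the saturation $x/\sqrt{0.1+0.9x^2}$ used in [1], when $x$ is any nonzero linear form in $u$. It makes no claim for entire systems, which include the elements of $\mathcal H$.

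The theorem also applies at finite times. For fixed $\eta$ and the smallest admissible $N$, the time-averaged MSE is already at least a positive power of $N$.

### 5.2. Stability and a matching upper bound

We use two facts on total positivity [13]. For increasing real sequences $x_i$ and $y_j$, the determinant $\det[\kappa(x_i,y_j)]$ is positive. A square matrix whose minors are all positive has positive real eigenvalues (Gantmacher–Krein).

**Theorem 4 (The order of growth is exact).** *Let the dictionary be the grid, let $s=1$, and let $R_u$ be diagonal. For each $m$ and all sufficiently small $\eta$, the algorithm is stable in the mean and mean square, and every system satisfies*
$$J_\infty\le\exp(Cm\log m)\,J_{\min}.$$

*Proof:* The matrix $A$ is a Kronecker product of $L$ matrices of the one-dimensional problem. Let $A_1$ be one of them. Each minor of $A_1$ is a positively weighted integral of determinants $\det[\kappa(x_i,y_j)]$, with the $x_i$ in ordered disjoint intervals. All minors are therefore positive. The eigenvalues of $A_1$, and hence those of $A$, are positive, so Lemma 2 applies.

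Let $h=2/(m-1)$, and let $t_1,\dots,t_{m-1}$ be the cell boundaries. Expanding the product shows that
$$f_0(u)=q(u)\prod_{j=1}^{m-1}2\sinh\frac{h(u-t_j)}{2\sigma^2}$$
lies in the one-dimensional dictionary subspace, with a coefficient vector $v$ satisfying $|v|\le C^m$.

The sign of $f_0$ alternates from cell to cell, and $|f_0|\ge c(h^2/4\sigma^2)^{m-1}$ within $h/4$ of each center. Thus the entries of $A_1v$ alternate in sign and have magnitude at least $\exp(-Cm\log m)$. By Cramer's rule, $[A_1^{-1}]_{i,j}$ has sign $(-1)^{i+j}$. There is consequently no cancellation in $v=A_1^{-1}(A_1v)$, and every entry of $A_1^{-1}$ has magnitude at most $\exp(Cm\log m)$. The same holds for $A^{-1}$.

If $f$ solves (3), the coefficient vector of $f-\Pi\psi$ is $A^{-1}[\langle w_i,\psi-\Pi\psi\rangle]_i$. Hence $\|f-\Pi\psi\|\le\exp(Cm\log m)\|\psi-\Pi\psi\|$, and Lemma 2 completes the proof. □

## 6. Conclusion

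On a uniform grid with Gaussian inputs, the steady-state accuracy of Natural KLMS can be retained by updating slightly more than the nearest half of the coefficients. It cannot be retained by any nondegenerate rule of the form (1) that updates slightly less than half. With one coefficient, the algorithm can be mean-square stable while its steady-state MSE grows as $\exp(\Theta(r^{1/L}\log r))$. The bounds use a fixed kernel width and the unbounded support of the input. They do not cover leakage, a width that shrinks with the grid spacing, or selection of distant coefficients.
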